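# On the limits of neighbourhood selection for lattice auto-regressions with asymmetric weights

Claude

*Autonomous unpublished manuscript*

**Summary.** With symmetric weights, the neighbourhood of a simultaneous auto-regression on $n$ lattice sites can be resolved at the scale $n^{-1/2}$. We determine the cost of dropping symmetry. The model is a linear regression with Gaussian auto-regressive errors on a square lattice with free boundary. Every lag in a fixed $(2R+1)\times(2R+1)$ window has its own coefficient, of either sign, and the absolute coefficients sum to at most a constant below 1. For every $R\ge1$, we prove that the minimax threshold for separating present from absent undirected lags has order $n^{-1/(4R+4)}$. Thresholded maximum likelihood attains it. The direction of a lag is identifiable but cannot in general be selected consistently. The proofs rest on a sharp inequality for the information carried by the edges of the lattice.

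*Keywords*: Edge effect; Minimax lower bound; Model selection; Simultaneous auto-regressive model; Spatial statistics

## 1. Introduction

Zhu *et al.* (2010) selected the neighbourhood of a spatial linear model by attaching a coefficient to each group of neighbours and applying an adaptive lasso. They obtained root-$n$ consistency and sparsity at a fixed parameter under regularity conditions. They also suggested splitting the groups by direction, and remarked that symmetry of the weights, which they assumed, is not needed in the simultaneous auto-regressive (SAR) model. Combining these two remarks leads to a model with one coefficient for each lag. We ask how accurately any method can select the neighbourhood in that model.

Several positive results are available for related problems. Robinson and Vidal Sanz (2006) and Gupta and Robinson (2018) proved asymptotic normality for multilateral and higher order auto-regressions under identification conditions. Verzelen (2010) obtained minimax results for conditional auto-regressions, whose coefficients are symmetric. Merk and Otto (2022) selected individual directed lags on a grid. They used a spatial lag model with covariates as instruments, and such instruments are unavailable when the dependence lies in the errors.

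On the negative side, it has been known since Whittle (1954) that a spectral density need not determine a multilateral auto-regression. A finite lattice carries more information than the spectral density. Identification on finite graphs was studied by Martellosio (2022), and for structural equations with equal error variances by Peters and Bühlmann (2014) and Drton *et al.* (2023). Hayes and Levin (2024) showed that identified network effects can be inestimable when degrees diverge. Slow rates under singular information are known from Rotnitzky *et al.* (2000) and, for mixtures, from Heinrich and Kahn (2018). We know of no earlier minimax rate for the present problem.

We show that the rate is exactly $n^{-1/(4R+4)}$, where $R$ is the range of the window. The five neighbourhood orders used by Zhu *et al.* (2010) fill the window with $R=2$. Freeing their coefficients therefore changes the worst-case resolution from $n^{-1/2}$ to $n^{-1/12}$.

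Section 2 specifies the model and Section 3 the selection problem. Section 4 states the main results, Section 5 gives an example and Section 6 discusses their scope. All proofs are in the appendices.

## 2. Spatial linear model

### 2.1. Model specification

Let $D_n=\{1,\dots,m\}^2$, $n=m^2$ and $\mathcal N_R=\{-R,\dots,R\}^2\setminus\{\mathbf 0\}$. For a lag $\mathbf h$, let $\mathbf W_{\mathbf h}$ have entry 1 at $(\mathbf s,\mathbf s+\mathbf h)$ whenever both sites lie in $D_n$, and 0 elsewhere. Neighbours outside the lattice are thus omitted. We observe one realization of

$$
\mathbf y\sim N(\mathbf X\boldsymbol\beta,\mathbf Q^{-1}),\qquad
\mathbf Q=\sigma^{-2}(\mathbf I-\mathbf C)'(\mathbf I-\mathbf C),\qquad
\mathbf C=\sum_{\mathbf h\in\mathcal N_R}\theta_{\mathbf h}\mathbf W_{\mathbf h}. \tag{1}
$$

The design $\mathbf X$ is any non-random matrix with a fixed number of columns. The parameter space $\Theta$ leaves $\boldsymbol\beta$ unrestricted and requires

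$$
\sum_{\mathbf h}|\theta_{\mathbf h}|\le\rho,\qquad \sigma_-\le\sigma\le\sigma_+ .
$$

Here $R\ge1$, $\rho\in(0,1)$ and $0<\sigma_-\le\sigma_+<\infty$ are fixed.

### 2.2. Neighbourhood structure

The directed neighbourhood is $\{\mathbf h:\theta_{\mathbf h}\ne0\}$. It is identifiable, but it is too ambitious a target.

**Proposition 1.**

(a) If $m\ge2R+1$, the diagonal of $\mathbf Q$ determines every $|\theta_{\mathbf h}|$.

(b) Let $\mathbf C=t(\mathbf W_{(1,0)}+\mathbf W_{(0,1)}+\mathbf W_{(-1,-1)})$ with $0<3t\le\rho$. Consider the models with matrices $\mathbf C$ and $\mathbf C'$ and common $\boldsymbol\beta$ and $\sigma$. Their directed neighbourhoods are disjoint. For every $m\ge2$, their precision matrices differ in exactly two entries, and their total variation distance is at most $t^2/\{2(1-3t)^2\}$.

For $t=0.2$, every method therefore returns the wrong directed neighbourhood with probability at least $7/16$ under one of the two models, however large the lattice. We accordingly measure a lag by its undirected *strength*

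$$
S_{\mathbf h}(\boldsymbol\theta)=(\theta_{\mathbf h}^2+\theta_{-\mathbf h}^2)^{1/2}.
$$

## 3. Model selection

A selector $\hat{\mathcal A}\subset\mathcal N_R$ *succeeds at resolution* $r>0$ if

$$
\{\mathbf h:S_{\mathbf h}(\boldsymbol\theta)\ge r\}\subset\hat{\mathcal A}\subset\{\mathbf h:S_{\mathbf h}(\boldsymbol\theta)>0\}.
$$

It must keep the strong lags and discard the absent ones, and it may treat weak lags either way. Let $\mathcal R_n(r)$ be the infimum over selectors of the largest failure probability over $\Theta$.

Let $\hat{\boldsymbol\theta}$ come from a global maximizer of the exact likelihood of model (1) over $\Theta$. The thresholded maximum likelihood selector is

$$
\hat{\mathcal A}(r)=\{\mathbf h:S_{\mathbf h}(\hat{\boldsymbol\theta})\ge r/2\}. \tag{2}
$$

## 4. Asymptotic properties

### 4.1. Notation

We write $\lesssim$ and $\asymp$ for inequality and equality up to constant factors. Constants in the theorems depend only on $R,\rho,\sigma_\pm$ and the number of covariates. For functions, $\|\cdot\|$ is the supremum norm.

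The *symbol* of a model is

$$
a(u,v)=\sum_{\mathbf h}a_{\mathbf h}\exp\{i(h_1u+h_2v)\},\qquad a_{\mathbf 0}=1/\sigma,\quad a_{\mathbf h}=-\theta_{\mathbf h}/\sigma\quad(\mathbf h\in\mathcal N_R).
$$

It is bounded, and $\operatorname{Re}a\ge(1-\rho)/\sigma_+$. A *$u$-line* is a circle on which $u$ varies and $v$ is fixed, and a *$v$-line* is defined likewise. On a line, $F_j$ is the $j$th Fourier coefficient of $F$. For two symbols $a$ and $b$, define the interior, edge and corner discrepancies

$$
e_0=\big\||a|^2-|b|^2\big\|,\qquad
e_1=\sup_{\text{lines}}\max_{jl>0}|a_j\bar a_l-b_j\bar b_l|,\qquad
e_2=\max_{\mathbf h,\mathbf k\ne\mathbf 0}|a_{\mathbf h}a_{\mathbf k}-b_{\mathbf h}b_{\mathbf k}|.
$$

### 4.2. Main results

**Theorem 1.** In model (1) with parameter space $\Theta$, let $r_n^*=n^{-1/(4R+4)}$ and $n\to\infty$.

(a) If $r_n/r_n^*\to0$, then $\liminf\mathcal R_n(r_n)\ge1/2$.

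(b) If $r_n/r_n^*\to\infty$, then selector (2) succeeds at resolution $r_n$ with probability tending to 1, uniformly over $\Theta$.

(c) The minimax risk for the strengths satisfies

$$
\inf_{\hat S}\sup_\Theta\mathbb E\max_{\mathbf h}|\hat S_{\mathbf h}-S_{\mathbf h}(\boldsymbol\theta)|\asymp r_n^*,
$$

and $S_{\mathbf h}(\hat{\boldsymbol\theta})$ attains this order.

The lower bounds hold even when $\boldsymbol\beta$ and $\sigma$ are known. Theorem 1 follows from a deterministic result.

**Theorem 2.** Let $a$ and $b$ denote the symbols of two models in $\Theta$, with coefficients $\boldsymbol\theta$ and $\boldsymbol\theta^*$.

(a) If $\eta>0$, $e_0\le\eta^2$ and $e_1\le\eta$, then

$$
\max_{\mathbf h}|S_{\mathbf h}(\boldsymbol\theta)-S_{\mathbf h}(\boldsymbol\theta^*)|\lesssim\eta^{1/(R+1)}.
$$

(b) For all small $t>0$ there is a pair, with any prescribed common $\sigma$, such that

$$
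e_0=0,\quad e_1\lesssim t^{R+1},\quad e_2\lesssim t,\quad S_{(1,-1)}(\boldsymbol\theta)=0,\quad S_{(1,-1)}(\boldsymbol\theta^*)\asymp t .
$$

The interior has about $n$ sites and resolves $e_0$ to order $n^{-1/2}$. The edges have about $n^{1/2}$ sites and resolve $e_1$ to order $n^{-1/4}$. Taking $\eta=n^{-1/4}$ explains the exponent in theorem 1.

## 5. Example

For $R=2$ and $\sigma=1$, the pair in theorem 2, part (b), is

$$
a=1+it\sin(u+v)-\tfrac14t^2\sin2u\sin2v,\qquad
b=1+it\sin(u-v)+\tfrac14t^2\sin2u\sin2v .
$$

The first model has coefficients $\pm t/2$ on the north-east–south-west diagonal and no other neighbours among the nearest eight. The second has them on the other diagonal. Four coefficients of size $t^2/16$, at the lags $(\pm2,\pm2)$, conceal this difference completely in the interior and up to order $t^3$ along the edges. The Kullback–Leibler divergence is $O(n^{1/2}t^6+t^2)$. Hence the data cannot reveal which diagonal is active when $t=o(n^{-1/12})$.

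## 6. Discussion

With symmetric weights, $a$ and $b$ are real and bounded away from zero, so $\|a-b\|\lesssim e_0$. Appendix A then gives the uniform rate $n^{-1/2}$. Our results do not contradict the pointwise theorems of Zhu *et al.* (2010). They show that no penalty or algorithm can retain that accuracy uniformly once every lag is free.

The boundary is essential to the upper bound. On a torus, $\mathbf Q$ depends only on $|a|^2$, and the two models in theorem 2, part (b), have the same distribution.

Those models have coefficients of both signs and, for $R\ge2$, some weak lags. We have not determined the rate under non-negativity, or when every non-zero coefficient must exceed the resolution. Row-standardized weights and growing $R$ are also outside our results.

## Appendix A: Proofs of proposition 1 and theorem 1

For sites $\mathbf s$ and $\mathbf s+\mathbf k$ in $D_n$,

$$
\mathbf Q(\mathbf s,\mathbf s+\mathbf k)=\sum_{\mathbf h:\,\mathbf s-\mathbf h\in D_n}a_{\mathbf h}a_{\mathbf h+\mathbf k}. \tag{3}
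$$

### A.1. Proof of proposition 1

Take $\mathbf k=\mathbf 0$ in equation (3). As $s_1$ varies, the restriction on $h_1$ runs through $h_1\le j$ for $0\le j\le R$ and $h_1\ge j$ for $-R\le j\le0$. These indicators span all functions on $\{-R,\dots,R\}$. The same holds for $h_2$, so the diagonal determines every $a_{\mathbf h}^2$. This proves part (a).

In part (b), the precision matrices differ by $\boldsymbol\Delta=\sigma^{-2}(\mathbf C'\mathbf C-\mathbf C\mathbf C')$. An off-diagonal entry at $(\mathbf s,\mathbf s+\mathbf h^*-\mathbf h)$ arises from two distinct active lags $\mathbf h$ and $\mathbf h^*$. It is present in $\mathbf C'\mathbf C$ if $\mathbf s-\mathbf h\in D_n$, and in $\mathbf C\mathbf C'$ if $\mathbf s+\mathbf h^*\in D_n$. Since $h_ih_i^*\le0$ for $i=1,2$, both points lie in the rectangle spanned by the two sites. These entries therefore cancel.

The diagonal entry of $\mathbf C'\mathbf C-\mathbf C\mathbf C'$ is $t^2$ times

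$$
1_{s_1>1}+1_{s_2>1}+1_{s_1<m}1_{s_2<m}-1_{s_1<m}-1_{s_2<m}-1_{s_1>1}1_{s_2>1}
=1_{\mathbf s=(m,m)}-1_{\mathbf s=(1,1)} .
$$

The two Kullback–Leibler divergences sum to $\frac12\operatorname{tr}(\boldsymbol\Delta\mathbf Q^{-1}\boldsymbol\Delta\mathbf Q^{*-1})\le t^4/(1-3t)^4$. Apply Pinsker's inequality to the smaller one. ∎

### A.2. Proof of theorem 1, given theorem 2

**Lemma 1.** For $m\ge10R$, the Frobenius distance between two precision matrices satisfies

$$
me_0+m^{1/2}e_1\lesssim\|\mathbf Q-\mathbf Q^*\|_F\lesssim me_0+m^{1/2}e_1+e_2 .
$$

*Proof.* At interior sites, the sums (3) are the Fourier coefficients of $|a|^2$. Near the left edge and away from the corners, the omitted terms are those with $h_1=j\ge s_1$. For these, $l=j+k_1\ge1$, and the terms with a given $j$ sum to the $k_2$th Fourier coefficient of $v\mapsto a_l\bar a_j$. Conversely, each such coefficient with $j,l\ge1$ is the difference between the entries at $s_1=j+1$ and $s_1=j$, for order $m$ values of $s_2$.

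The other edges are analogous. Near a corner, inclusion–exclusion adds boundedly many products with both lags non-zero. Counting the entries of each type gives both bounds. ∎

The eigenvalues of $\mathbf Q$ are bounded above and away from zero on $\Theta$. Thus models with equal means have Kullback–Leibler divergence $\mathrm{KL}\asymp\|\mathbf Q-\mathbf Q^*\|_F^2$.

*Lower bounds.* We use Le Cam's two-point method. The pair in theorem 2, part (b), has total variation distance $O(n^{1/4}t^{R+1}+t)$. If $t$ is a sufficiently large multiple of $r_n=o(r_n^*)$, this tends to zero, and no selected set succeeds for both models. This proves part (a). Taking $t$ to be a small multiple of $r_n^*$ proves the lower bound in part (c).

*Upper bounds.* We may assume that $\mathbf X$ has orthonormal columns. Let $\boldsymbol\beta_0$ and $\mathbf Q_0$ be the true values and put $\mathbf r=\mathbf y-\mathbf X\boldsymbol\beta_0$. Twice the log-likelihood ratio of $\mathbf Q$ against the truth, maximized over $\boldsymbol\beta$, is

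$$
-2\,\mathrm{KL}-\operatorname{tr}\{(\mathbf Q-\mathbf Q_0)(\mathbf r\mathbf r'-\mathbf Q_0^{-1})\}+\mathbf r'\mathbf Q\mathbf X(\mathbf X'\mathbf Q\mathbf X)^{-1}\mathbf X'\mathbf Q\mathbf r. \tag{4}
$$

Every $\mathbf Q$ lies in the span of the boundedly many matrices $\mathbf W_{\mathbf h}'\mathbf W_{\mathbf k}$, where $\mathbf W_{\mathbf 0}=\mathbf I$. Let $Z_1$ be the Frobenius norm of the projection of $\mathbf r\mathbf r'-\mathbf Q_0^{-1}$ on this span, and let $Z_2^2=\sum_{\mathbf h,\mathbf k}|\mathbf X'\mathbf W_{\mathbf h}'\mathbf W_{\mathbf k}\mathbf r|^2$. The variance formulae for Gaussian linear and quadratic forms give $\mathbb E(Z_1^2+Z_2^2)\lesssim1$.

Expression (4) is non-negative at the maximizer, so

$$
\|\hat{\mathbf Q}-\mathbf Q_0\|_F^2\lesssim Z_1\|\hat{\mathbf Q}-\mathbf Q_0\|_F+Z_2^2 .
$$

Hence $Z=1+\|\hat{\mathbf Q}-\mathbf Q_0\|_F$ has bounded mean. By lemma 1, theorem 2, part (a), applies with $\eta$ equal to a constant times $Zn^{-1/4}$. This completes part (c), and Markov's inequality gives part (b). ∎

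## Appendix B: Proof of theorem 2, part (b)

Conjugating a factor of a polynomial preserves its modulus on the torus. This is the classical ambiguity of phase retrieval (Hayes, 1982). We choose factors for which the edge terms nearly agree as well. Write $z=\exp(iu)$ and $w=\exp(iv)$. Both symbols are finally multiplied by a common constant to give the prescribed $\sigma$.

For $R=1$, take $a=(1-\rho z/2)(1-tw)$ and $b=(1-\rho z/2)(1-t/w)$. On a $u$-line, $b/a$ is a constant of modulus 1. On a $v$-line, the products in $e_1$ are $O(t^2)$. The other claims are immediate.

For $R\ge2$, put $\xi=i\sin u\cos v$ and $\xi^*=i\cos u\sin v$, and let

$$
g=\sum_{j=0}^{R-1}(t\xi)^j,\qquad a=(1+t^*\xi^*)g,\qquad b=(1-t^*\xi^*)g,
$$

with $t^*$ real. These polynomials have real coefficients and range at most $R$, and $|a|=|b|$. Their constant terms agree and equal $1+O(t^2)$, because $\xi^*g$ is odd in $v$.

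A product of an even number of factors $\xi$ or $\xi^*$ contains only even lags. A product of an odd number is purely imaginary and so has antisymmetric coefficients. Therefore

$$
-a_{(-1,1)}=a_{(1,-1)}=t/4+O(t^3)-t^*\{1/4+O(t^2)\},
$$

where the remainders do not depend on $t^*$. Choose $t^*=t+O(t^3)$ to make this zero. Then $b_{(1,-1)}=t/2+O(t^3)$. All non-constant coefficients are $O(t)$, so both models lie in $\Theta$ and $e_2\lesssim t$.

It remains to bound $e_1$. On a $u$-line, $t\xi=r(z-1/z)$ and $t^*\xi^*=i\kappa(z+1/z)$, with $r$ and $\kappa$ real and $O(t)$. The $g_j$ are real, $a_j=g_j+i\kappa(g_{j-1}+g_{j+1})$ and $b_j=\bar a_j$. Hence

$$
a_j\bar a_l-b_j\bar b_l=2i\kappa\{(g_{j-1}+g_{j+1})g_l-g_j(g_{l-1}+g_{l+1})\}. \tag{5}
$$

Up to $O(t^R)$, $g$ equals $\{1-r(z-1/z)\}^{-1}$. This function is a multiple of $\{(1-\lambda z)(1+\lambda/z)\}^{-1}$, where $\lambda=O(t)$ solves $\lambda=r(1-\lambda^2)$. Its coefficients are proportional to $\lambda^j$ for $j\ge0$ and to $(-\lambda)^{|j|}$ for $j\le0$. For such coefficients, the braces in equation (5) vanish whenever $jl>0$. So expression (5) is $O(t^{R+1})$.

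On a $v$-line, translating $v$ by $\pi/2$ gives the same form. Translation does not change $|a_j\bar a_l-b_j\bar b_l|$, so the same bound holds. ∎

## Appendix C: Proof of theorem 2, part (a)

Put $\epsilon=\eta^{1/(R+1)}$. If the assertion fails, there is a sequence of pairs for which

$$
\max_{\mathbf h\in\mathcal N_R\cup\{\mathbf 0\}}\big|(a_{\mathbf h}^2+a_{-\mathbf h}^2)^{1/2}-(b_{\mathbf h}^2+b_{-\mathbf h}^2)^{1/2}\big|\gg\epsilon, \tag{6}
$$

where $\gg$ means that the ratio tends to infinity. Then $\eta\to0$. Order symbols now refer to this sequence, and we pass to subsequences freely.

We first show that, on each line, $b$ is nearly a multiple of $a$ or of $\bar a$. The main work is to exclude the case in which the two lattice directions make different choices.

### C.1. Preliminaries

Let $\mathcal P_R$ be the trigonometric polynomials of degree at most $R$ in one variable. Write $F\in\mathcal P_R+O(x)$ if $F$ is within $O(x)$ of this space in supremum norm. On a line, $\Pi^\pm$ project onto the strictly positive and negative frequencies, $H=-i(\Pi^+-\Pi^-)$ is the Hilbert transform, and $\operatorname{osc}F=\sup|F(x)-F(x')|$. We write $\operatorname{osc}_u$ and $\operatorname{osc}_v$ for the largest oscillation over $u$-lines and $v$-lines. The Wiener norm is $\sum_j|F_j|$.

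Call a function *tame* if it is a ratio of trigonometric polynomials of bounded degree whose denominator has modulus $\asymp1$. We use two facts.

(T1) For a tame function, the supremum and $L^2$ norms are comparable and bound its derivatives. For two tame functions, $\|FF^*\|\asymp\|F\|\,\|F^*\|$. These statements follow from compactness of the unit sphere in a space of polynomials.

(T2) If a real periodic $F$ has a tame derivative, then $\operatorname{osc}F\asymp\|F'\|\asymp\|HF\|\asymp\operatorname{osc}HF$. Indeed, $\|F'\|_2^2\le\|F-F_0\|_2\|F''\|_2$ gives $\|F'\|_2\lesssim\|F-F_0\|_2$, while $\|F'\|_2$ controls the Wiener norm of $F-F_0$.

Define

$$
M=(a+b)/2,\qquad K=(a-b)/2,\qquad \tau=\operatorname{Im}(K/M),\qquad \phi=\arg M .
$$

The functions $\tau$ and $\tan\phi$ are tame and bounded. They change sign under $(u,v)\mapsto(-u,-v)$, whereas $|M|$ is unchanged. The hypotheses give

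$$
K/M=i\tau+O(\eta^2),\qquad \frac ba=\frac{1-i\tau}{1+i\tau}+O(\eta^2),\qquad \frac b{\bar a}=\exp(2i\phi)+O(\eta^2). \tag{7}
$$

### C.2. Two lemmas on a single line

**Lemma 2.** Uniformly over lines, $\min(\operatorname{osc}\tau,\operatorname{osc}\phi)\lesssim\epsilon$.

*Proof.* Take any sequence of lines. The constant term of $|a|^2-|b|^2$ and the bound on $e_1$ give $|b_0|=|a_0|+O(\eta)$. Write

$$
a/a_0=1+p+\bar q,\qquad b\,|b_0|/(b_0|a_0|)=|b_0/a_0|+p^*+\bar q^*,
$$

where $p,q,p^*,q^*$ contain only the frequencies $1,\dots,R$. Comparing squared moduli shows that

$$
(p^*-p)(1+q^*)+(q^*-q)(1+p)=(1+p^*)(1+q^*)-(1+p)(1+q) \tag{8}
$$

has coefficients $O(\eta)$ in degrees up to $R$ and $O(\eta^2)$ in higher degrees. If $d=\|p^*-p\|\lesssim\epsilon$, then (T1) gives $\|q^*-q\|\lesssim\epsilon$, and $\operatorname{osc}\tau\lesssim\epsilon$ by expression (7). So suppose that $d\gg\epsilon$. Then $\|q^*-q\|\asymp d$.

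Let $\alpha=\|p\|$ and $\alpha'=\|q\|$, and assume by symmetry that $\alpha'\le\alpha$. Since $e_1\le\eta\ll d^2$, we have $\alpha'\gtrsim d$. Applying the edge bound with $l$ at a largest coefficient gives

$$
p^*=\lambda p+O(\eta/\alpha),\qquad q^*=\mu q+O(\eta/\alpha'),\qquad|\lambda|=|\mu|=1 .
$$

Thus $|\lambda-1|\alpha\asymp|\mu-1|\alpha'\asymp d$.

Put $\nu=\lambda\mu-1$ and $F=(\lambda-1)p+(\mu-1)q+\nu pq$. With $\|F\|_{(r)}=\sum_j|F_j|r^j$, the bounds on expression (8) imply

$$
\|F\|_{(r)}\lesssim\eta r^R\left\{\frac{1+\|q\|_{(r)}}{\alpha}+\frac{1+\|p\|_{(r)}}{\alpha'}\right\},\qquad1\le r\le1/\epsilon. \tag{9}
$$

The polynomials $x=\nu p/(\mu-1)$ and $y=\nu q/(\lambda-1)$ have norms of order $\xi=|\nu|\alpha\alpha'/d\lesssim\alpha$. They satisfy

$$
x+y+xy=\frac{\nu F}{(\lambda-1)(\mu-1)},
$$

and the multiplier of $F$ has order $\xi/d$.

Suppose that $\xi\gg\epsilon$. Choose the smallest $r\ge1$ with $\max(\|x\|_{(r)},\|y\|_{(r)})\ge1$. This maximum is then of order 1, so $r\lesssim1/\xi$, $\|p\|_{(r)}\lesssim\alpha/\xi$ and $\|q\|_{(r)}\lesssim\alpha'/\xi$. The equation $(1+x)(1+y)=1$ has no non-zero solution in polynomials without constant term. Compactness therefore gives $\|x+y+xy\|_{(r)}\gtrsim1$, and inequality (9) yields

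$$
d\alpha'\xi^R\lesssim\eta\alpha. \tag{10}
$$

If $\alpha'\ll\alpha$, then $|\nu|\asymp d/\alpha'$ and $\xi\asymp\alpha\gg\epsilon$. Inequality (10) would give $d^{R+1}\lesssim\eta$, which is false. Hence $\alpha'\asymp\alpha$. Inequality (10) is then incompatible with $\xi\gg\epsilon$, so $\xi\lesssim\epsilon$.

Finally, $\lambda F=(\lambda-1)(\lambda p-q)+\nu q+\lambda\nu pq$. Inequality (9) at $r=1$ gives $\|\lambda p-q\|\lesssim\eta/d+\xi\lesssim\epsilon$. So $p^*=q+O(\epsilon)$, and symmetrically $q^*=p+O(\epsilon)$. By expression (7), $\operatorname{osc}\phi\lesssim\epsilon$. ∎

We next use the Wiener–Hopf factorization on a line (Böttcher and Silbermann, 1999). It is $M=fM^+M^-$, where $M^\pm=\exp(\Pi^\pm\log M)$ and $f=\exp\{(\log M)_0\}$. The factors and their reciprocals have bounded Wiener norms. Put

$$
U_\pm=|M^\pm|^{-2}=|f|\exp(\pm H\phi)/|M|\asymp1. \tag{11}
$$

**Lemma 3.** On every line, $\operatorname{osc}U_\pm\lesssim\|\Pi^\pm M\|$ and $\tau/U_\pm\in\mathcal P_R+O(\eta)$. For $F=U_\pm$ and any three points of the line,

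$$
\{\tau(x_2)-\tau(x_1)\}\{F(x_3)-F(x_1)\}-\{\tau(x_3)-\tau(x_1)\}\{F(x_2)-F(x_1)\}=O(\eta). \tag{12}
$$

*Proof.* By reflection it suffices to treat the plus sign. Let $\kappa=\|\Pi^+M\|$. The identity $M^+-1=\Pi^+\{(\Pi^+M)/(fM^-)\}$ gives the first claim. For any real constant $k$,

$$
i(\tau-k)/U_+=(K-ikM)\,\overline{M^+}/(fM^-)+O(\eta^2) \tag{13}
$$

in Wiener norm. The multiplier of $K-ikM$ has no positive frequencies. With $k=0$, the frequencies above $R$ of the real function $\tau/U_+$ therefore contribute $O(\eta^2)$. This gives the second claim.

If $\kappa=0$, then $U_+$ is constant and equation (12) is trivial. Otherwise choose $l>0$ to maximize $|M_l|$, and let $k=\operatorname{Im}(K_l/M_l)$. The edge bound reads $M_j\bar K_l+K_j\bar M_l=O(\eta)$ for $j>0$. Using it first at $j=l$ and then at general $j$ gives $\Pi^+(K-ikM)=O(\eta/\kappa)$.

By equation (13), the real function $(\tau-k)/U_+$ is now constant up to $O(\eta/\kappa)$. So $\tau$ is an affine function of $U_+$ up to that error. Since $\operatorname{osc}U_+\lesssim\kappa$, equation (12) follows. ∎

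### C.3. Reduction to a product inequality

The squared oscillation of $\tau$ on a $u$-line is comparable with a trigonometric polynomial in $v$ of bounded degree. To obtain it, integrate the squared numerator of $\tau(u,v)-\tau(u',v)$ over $u$ and $u'$. The same holds for $\phi$, through $\tan\phi$, and for $v$-lines.

By lemma 2, one of the two polynomials is $O(\epsilon^2)$ on at least half of the circle. A trigonometric polynomial of bounded degree is bounded by a constant times its supremum on any such set, by the Remez inequality (Borwein and Erdélyi, 1995). Hence

$$
\min(\operatorname{osc}_u\tau,\operatorname{osc}_u\phi)\lesssim\epsilon,\qquad
\min(\operatorname{osc}_v\tau,\operatorname{osc}_v\phi)\lesssim\epsilon .
$$

Let $\delta=\|\tau\|$ and $\omega=\|\phi\|$. If either is $O(\epsilon)$, then $b=a+O(\epsilon)$ or $b=\bar a+O(\epsilon)$, contrary to condition (6). So $\delta,\omega\gg\epsilon$. Both $\tau$ and $\phi$ vanish at the origin. After exchanging the axes if necessary, we therefore have

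$$
d_1=\operatorname{osc}_u\tau\lesssim\epsilon,\qquad d_2=\operatorname{osc}_v\phi\lesssim\epsilon .
$$

Put $\zeta=\operatorname{osc}_vM$. The mean of $\tau$ on a $v$-line is $O(d_1)$, because $\tau(0,\cdot)$ is odd. From $K=i\tau M+O(\eta^2)$ we obtain

$$
b_{\mathbf h}=a_{\mathbf h}+O(\epsilon+\delta\zeta)\qquad(h_2=0).
$$

From the definition of $\zeta$, and from $b-\bar a=[\exp\{2i\phi(u,0)\}-1]\bar a+O(\epsilon)$, we obtain

$$
b_{\mathbf h}=-a_{\mathbf h}+O(\zeta),\qquad b_{\mathbf h}=a_{-\mathbf h}+O(\epsilon+\omega\delta+\omega\zeta)\qquad(h_2\ne0).
$$

Condition (6) thus forces $\zeta\gg\epsilon$. If $\delta\zeta^R\omega\lesssim\eta=\epsilon^{R+1}$, then $\delta\zeta$, $\omega\delta$ and $\omega\zeta$ are all $O(\epsilon)$, and condition (6) fails again. It remains to exclude the case

$$
\delta,\zeta,\omega\gg\epsilon,\qquad \eta\ll\delta\zeta^R\omega. \tag{14}
$$

### C.4. Exclusion of case (14)

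*Step 1: the $v$-lines.* Choose $v_*$ to maximize $|\tau(0,\cdot)|$. For every $u$, the values $\tau(u,\pm v_*)$ have opposite signs and order $\delta$. On each $v$-line, define $A_\pm(u)$ and $\gamma_\pm(u)$ so that $A_\pm(1+\gamma_\pm\tau)$ agrees with $U_\pm$ at $v_*$ and $-v_*$. Then $A_\pm\asymp1$, and lemma 3 gives

$$
U_\pm=A_\pm(1+\gamma_\pm\tau)+O(\eta/\delta),\qquad
\frac{\tau}{1+\gamma_\pm\tau}\in\mathcal P_R+O(\eta). \tag{15}
$$

Here $1+\gamma_\pm\tau\asymp1$ and $|\gamma_\pm|\lesssim\zeta/\delta$. The functions $\gamma_\pm$ are continuous. They are odd because $U_\pm(-u,-v)=U_\pm(u,v)$.

Write $\gamma=\gamma_+$ and $\Delta=\gamma_+-\gamma_-$. By equations (11) and (15), on each $v$-line,

$$
2H\phi=\text{constant}+\log\frac{1+\gamma_+\tau}{1+\gamma_-\tau}+O(\eta/\delta). \tag{16}
$$

The logarithm has oscillation of order $\delta|\Delta|$. Hence (T2) gives

$$
\delta|\Delta(u)|\lesssim\operatorname{osc}\phi(u,\cdot)+\eta/\delta,\qquad
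\operatorname{osc}\phi(u,\cdot)\lesssim\delta|\Delta(u)|+\eta/\delta. \tag{17}
$$

In particular, $\delta\|\Delta\|\lesssim\epsilon$. Multiplying $U_+$ and $U_-$ now gives, on each $v$-line,

$$
\log|M|=\text{constant}-\log(1+\gamma\tau)+O(\epsilon). \tag{18}
$$

Since $d_2\lesssim\epsilon\ll\zeta$, it follows that $\gamma_*=\|\gamma\|\asymp\zeta/\delta$.

*Step 2: reflection symmetry.* Define

$$
\chi_1=\sup|\tau(u,v)-\tau(-u,v)|,\qquad\chi_2=\sup|\phi(u,v)-\phi(u,-v)|\le d_2 .
$$

The logarithm in equation (16) is $\Delta\tau+O(|\Delta|\delta\zeta)$, and $|\tau(u,v)+\tau(u,-v)|\le\chi_1$. The transform $H$ exchanges even and odd parts. Taking even parts in $v$ in equation (16) therefore yields

$$
\chi_2\lesssim\eta/\delta+\epsilon\chi_1/\delta+\epsilon\zeta. \tag{19}
$$

For the rest of this step, $H$, $f$ and $U_\pm$ refer to $u$-lines. On each such line, $\psi=H\phi$ has oscillation of order $\omega$, and $|\psi(u)-\psi(-u)|\lesssim\chi_2$. Given $u$, choose $u'$ with $|\psi(u')-\psi(u)|\gtrsim\omega$. Equation (12) is linear in $F$, so it applies to

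$$
F=\exp\{-\psi(u)\}U_+-\exp\{\psi(u)\}U_-=2|f|\sinh\{\psi-\psi(u)\}/|M| .
$$

At the points $(u,-u,u')$ it gives

$$
\chi_1\omega\lesssim\eta+d_1\chi_2. \tag{20}
$$

By equation (18) at $\pm v_*$, the polynomial $|M(u,v)|^2-|M(-u,v)|^2$ has norm $\gtrsim\zeta$. Apply (T1) to its product with $\tau(u',v)-\tau(u'',v)$. This gives a $u$-line on which $\operatorname{osc}\tau\gtrsim d_1$ and on which the polynomial has modulus $\gtrsim\zeta$ at some $u$. Since $\chi_2\ll\zeta$, we have $|U_+(u)-U_+(-u)|\gtrsim\zeta$ there. Use equation (12) at $u$, $-u$ and a point where $\tau$ differs from $\tau(u)$ by $\gtrsim d_1$. The result is

$$
d_1\zeta\lesssim\eta+\chi_1. \tag{21}
$$

Inequalities (19)–(21) imply $\chi_1\omega\lesssim\eta+\epsilon\chi_1$. As $\omega\gg\epsilon$, we conclude that

$$
\chi_1+d_1\zeta\lesssim\eta/\omega. \tag{22}
$$

*Step 3: counting zeros.* We return to $v$-lines. Let $c$ be the projection of $\tau(0,\cdot)$ on $\mathcal P_R$. It is real and odd. Since $\gamma(0)=0$, expression (15) gives $\|c\|\asymp\delta$ and $\tau=c+O(d_1+\eta)$.

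The function $\gamma$ takes every value $x\in[-\gamma_*,\gamma_*]$, and $1\pm xc\asymp1$ for all these values. Expression (15) gives the first relation below. Subtracting its versions at $u$ and $-u$, with error $O(\chi_1+\zeta d_1+\eta)$, and using inequality (22) gives the second:

$$
\frac c{1+xc}\in\mathcal P_R+O(d_1+\eta),\qquad
\frac{xc^2}{1-x^2c^2}\in\mathcal P_R+O(\eta/\omega). \tag{23}
$$

Let $k=\lfloor R/2\rfloor+1$ and $x_j=j\gamma_*/k$. Divide the second relation by $x$ and take a divided difference in $x^2$ at $x_1^2,\dots,x_k^2$. This gives

$$
F=\gamma_*^{2k-1}c^{2k}\Big/\prod_{j=1}^k(1-x_j^2c^2)\in\mathcal P_R+O(\eta/\omega).
$$

Here $\|F\|\asymp\delta\zeta^{2k-1}$ and $|F(v)|\lesssim\|F\|\,|\sin v|^{2k}$. If $\eta/\omega\ll\|F\|$, a limit of $F/\|F\|$ would be a non-zero member of $\mathcal P_R$ with at least $4k>2R$ zeros, counted with multiplicity. Hence $\delta\zeta^{2k-1}\omega\lesssim\eta$.

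For odd $R$ this contradicts condition (14). From now on $R$ is even. The same inequality, together with expressions (14) and (22), gives

$$
\zeta\to0,\qquad d_1+\eta=o(\delta\zeta^{R-1}). \tag{24}
$$

*Step 4: decay of the coefficients of $c$.* Expand both relations (23) in $x$ through degree $R-1$. The remainders are $O(\delta\zeta^R)$ and $O(\delta\zeta^{R+1})$ respectively. Comparing coefficients shows that, for $l>R$ and $1\le k\le R$,

$$
(c^k)_l=o(\delta^k\zeta^{R-k}),\qquad\text{and}\qquad(c^k)_l=o(\delta^k\zeta^{R+1-k})\ \text{ if $k$ is even}. \tag{25}
$$

The case $k=R$ shows that the limit of $c/\delta$ has degree 1. Thus $|c_1|\asymp\delta$ and

$$
t=\max\Big(\zeta,\ \max_{2\le l\le R}|c_l/c_1|^{1/(l-1)}\Big)\to0 .
$$

Regard $c$ as a Laurent polynomial in $w=\exp(iv)$. Then $t\,c(z/t)/c_1$ converges coefficientwise to a polynomial $Y(z)=z+\cdots$. With $[z^l]$ denoting coefficient extraction,

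$$
t^{k-l}(c^k)_l/c_1^k\to[z^l]Y^k. \tag{26}
$$

We claim that

$$
t^R\lesssim\zeta^{R-2}. \tag{27}
$$

Suppose not. Then $t\gg\zeta$, so $Y\ne z$. Also $t^j\ge\zeta^{j-1}$ for all $j\ge R/2$.

Write $Y=z\,g(Y)$, where $g$ is a formal power series with $g(0)=1$. The Lagrange inversion formula states that $[z^l]Y^k=(k/l)[z^{l-k}]g^l$ (Stanley, 1999). With $l=R+1$, expressions (25) and (26) show that $[z^j]g^{R+1}=0$ for odd $j\le R$ and for $R/2\le j\le R$. In particular, $g$ is even modulo $z^{R+1}$. With $l=R+2$ and $k$ even, they then show that $[z^j]g^{R+2}=0$ for $R/2\le j\le R$.

Modulo $z^{R+1}$, the series $g^{R+1}$ and $g^{R+2}$ therefore equal polynomials $B_1$ and $B_2$ of degree below $R/2$. The polynomial $(R+2)B_1'B_2-(R+1)B_1B_2'$ vanishes modulo $z^R$ and has degree below $R$, so it is zero. Hence $B_1^{R+2}=B_2^{R+1}$. Every root of $B_1$ then has multiplicity divisible by $R+1$, which forces $B_1=1$. It follows that $g=1$ modulo $z^{R+1}$, so $Y=z$. This contradiction proves inequality (27).

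*Step 5: a sharper bound on $\Delta$.* By expressions (18) and (24),

$$
\log|M(u,-v_*)|-\log|M(u,v_*)|=2\gamma(u)\tau(0,v_*)+o(\zeta).
$$

The left side has derivative $O(\zeta)$ by (T2). Since also $\|\Delta\|=o(\gamma_*)$, both $\gamma_\pm/\gamma_*$ converge uniformly to one Lipschitz function $\gamma_\infty$. This function has norm 1 and vanishes at $0$ and $\pi$.

Subtract the two signs in the second relation of expression (15), and take the Fourier coefficient of order $R+1$. This gives $\Delta(u)\Psi(u)=O(\eta)$, where

$$
\Psi=\left\{\frac{\tau^2}{(1+\gamma_+\tau)(1+\gamma_-\tau)}\right\}_{R+1}
=\sum_{k=0}^{R-1}(-1)^k(c^{k+2})_{R+1}\sum_{j=0}^k\gamma_+^j\gamma_-^{k-j}+o(\delta^2\zeta^{R-1}).
$$

Let $\Xi=\max_{0\le k<R}|(c^{k+2})_{R+1}|\gamma_*^k$. The term $k=R-1$ shows that $\Xi\gtrsim\delta^2\zeta^{R-1}$. Hence $\Psi/\Xi$ converges to a non-zero polynomial in $\gamma_\infty(u)$, and this limit is non-zero at infinitely many $u$.

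The polynomial comparison in Section C.3 shows that $\operatorname{osc}\phi(u,\cdot)\gtrsim d_2$ at each fixed $u$ outside a finite set. Choose a $u$ with both properties. Then $\delta|\Delta(u)|\lesssim\eta/(\delta\zeta^{R-1})=o(\omega\zeta)$. Using both parts of inequality (17) gives

$$
d_2+\delta\|\Delta\|=o(\omega\zeta). \tag{28}
$$

*Step 6: the contradiction.* The matrix $([z^l]Y^k)_{k,l=1}^R$ is triangular with unit diagonal. By expression (26), there is a functional $L(F)=\sum_{l=1}^RL_lF_l$ such that

$$
L_l=O(t^{R-l}),\qquad L(c^k)=0\quad(0\le k<R),\qquad L(c^R)=c_1^R .
$$

Define

$$
J(x,y;T)=\exp\{-\Pi^+\log(1+xT)-\Pi^-\log(1+yT)\}.
$$

By expressions (11) and (15), on each $v$-line,

$$
M/f=J(\gamma_+,\gamma_-;\tau),\qquad\bar M/\bar f=J(\gamma_-,\gamma_+;\tau),
$$

up to $L^2$ errors of order $\eta/\delta=o(\omega\zeta^R)$.

Now replace $\tau$ by $c$. The map $J$ is a convergent power series in $xT$ and $yT$ in Wiener norm. Each of the two right sides therefore changes by $O\{\gamma_*(d_1+\eta)\}=o(\zeta^R)$. Every term of their difference contains the factor $\Delta$, so the difference changes by $O\{|\Delta|(d_1+\eta)\}=o(\omega\zeta^R)$.

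For $\{x,y\}=\{\gamma_+,\gamma_-\}$, write

$$
J(x,y;c)=G(x)\frac{1+N}{1+xc},\qquad
1+N=\exp\Big(\Pi^-\log\frac{1+xc}{1+yc}\Big),
$$

where $G(x)$ is the geometric mean of $1+xc$. The function $N$ has only negative frequencies and has Wiener norm $O(\delta|\Delta|)$.

For a small constant $\kappa>0$, we have $|xc(w)|\lesssim\zeta|w|$ and $|xc(w)|\le1/2$ on the annulus $1\le|w|\le\kappa/t$. On its outer circle, $|N|\lesssim t\delta|\Delta|$. Since $L(N)=0$, Cauchy's estimate on that circle gives

$$
\Big|L\Big(\frac N{1+xc}\Big)\Big|=\Big|L\Big(\frac{xcN}{1+xc}\Big)\Big|\lesssim t^R\zeta\delta|\Delta|=o(\omega\zeta^R),
$$

by expressions (27) and (28). The remaining part of $L(J)$ is

$$
\Phi(x)=G(x)L\{1/(1+xc)\}=G(x)x^RL\{c^R/(1+xc)\}.
$$

For $|x|\lesssim\gamma_*$, it satisfies $\Phi(x)=(xc_1)^R+o(\zeta^R)$ and $\Phi'(x)=O(\delta\zeta^{R-1})$. By expression (28), $\Phi(\gamma_+)-\Phi(\gamma_-)=o(\omega\zeta^R)$. Altogether, uniformly in $u$,

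$$
L(M)=f(\gamma c_1)^R+o(\zeta^R),\qquad L(\bar M)=(\bar f/f)L(M)+o(\omega\zeta^R). \tag{29}
$$

As functions of $u$, both $L(M)$ and $L(\bar M)$ belong to $\mathcal P_R$. By expression (29), $L(M)/\zeta^R$ converges to a non-zero $P\in\mathcal P_R$ with $|P(u)|\lesssim|\gamma_\infty(u)|^R\lesssim|\sin u|^R$.

Since $d_2=o(\omega)$, the function $(\bar f/f-1)/\omega$ differs by $o(1)$ from $\{\bar M(u,0)/M(u,0)-1\}/\omega$. The latter is tame, has norm of order 1 and vanishes at $u=0$. It therefore converges uniformly to a non-constant continuous function $V$.

Expression (29) now shows that $\{L(\bar M)-L(M)\}/(\omega\zeta^R)$ converges to $VP$. Hence $VP\in\mathcal P_R$. A member of $\mathcal P_R$ that is $O(|\sin u|^R)$ has zeros of order $R$ at both $0$ and $\pi$, so it is a multiple of $\sin^Ru$. This applies to both $P$ and $VP$, and makes $V$ constant. The contradiction excludes case (14) and completes the proof. ∎
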